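# Budgeted Improving Bandits with Unknown Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted improving bandits, an agent may retrain its model $M$ times, and a later retraining leaves less noise (Improvable Arms) or less bias (Decreasing Biases). Existing algorithms compute their schedule from a known learning curve. We characterize what is achievable when the curve is unknown. For any regret target that depends monotonically on the curve, one deterministic formula gives the best factor within which the target can be met, up to factors polynomial in $M$ and $\log T$. One algorithm attains it. Although the current bias cannot be observed, we show that the lead of the best-looking arm is an adequate substitute. We then ask how many retrainings an uninformed agent needs to match, for every scaling exponent at once, an informed agent that has $m$. The answer is exactly $m+2$ for Gaussian biases and $m\ge4$, and $m\ln\ln m+O(m)$ for pure variance reduction. For $\pm1$ biases, no finite budget suffices.

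## 1 Introduction

A deployed model improves when it is retrained on more data, but its operator can afford few retrainings. Tullii, Merlis and Perchet [2025] turned this tension into a bandit problem, in which retraining at time $t$ resets the scale of the observation errors to $s(t)$. They found the optimal rates in the horizon $T$ when $s(t)\le t^{-\alpha/2}$ for a known $\alpha$. They left open what is achievable when the improvement is unknown, whether enough retrainings allow $\alpha$ to be learned along the way, and what happens for general monotone curves.

There are two obstacles. First, probing the curve at a new point uses up one of the retrainings being scheduled. Second, a bias that stays frozen between retrainings looks exactly like a shift of the means. No amount of data from the current model then reveals how biased it is.

We answer all three questions. Our solution to the second obstacle runs against intuition: the agent should retrain *sooner* when the model separates its two best arms *more* clearly.

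### 1.1 Outline and contributions

Let $G(s)$ be the regret we would like to guarantee when the curve turns out to be $s$. We associate with $G$ a deterministic max–min quantity $\Gamma_M(G)$, defined in (4).

**Theorem (Informal statement).** *In both models with Gaussian errors, and for every monotone $G$, the smallest $\rho\ge1$ such that one policy has expected regret at most $\rho\,G(s)$ on all curves is $\tilde\Theta(\Gamma_M(G))$. This remains true if the error scale is announced after each retraining.*

We draw two groups of consequences.

- **Unknown exponent.** We determine the budget $M^*(m)$ needed to reach, for all $\alpha$ simultaneously, the rates that $m$ retrainings give when $\alpha$ is known.

| Effect of retraining | $M^*(m)$ |
|---|---|
| Smaller Gaussian biases | $m+2$, for $m\ge4$ |
| Smaller $\pm1$ biases | $\infty$ |
| Smaller variance | $m\ln\ln m+O(m)$ |
| Smaller variance and larger means | $\infty$ |

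- **Arbitrary monotone curves.** The optimal competitive ratio against an informed agent is $\tilde\Theta((T/K)^{1/(2M+2)})$ for $K$ arms, when the means do not increase. However, knowing a single number, the attainable regret, is as good as knowing the whole curve.

Section 2 sets up the problem. Sections 3 and 4 treat the two models, and Appendices A and B contain the proofs.

### 1.2 Related Work

The model and the rates for known $\alpha$ are due to Tullii et al. [2025]. Their schedules resemble the grids of batched bandits [Perchet et al., 2016]. Our lower bound adapts the argument of Gao et al. [2019], which covers all adaptive grids by a few events.

The closest adaptation result is that of Jiang and Ma [2025]. They characterize the price of an unknown margin exponent in batched nonparametric bandits by a variational problem, and their optimal grid is fixed in advance. Here the schedule must react to the data, and the unknown is a whole function. Limits on simultaneously achievable rates also arise in continuum-armed bandits [Locatelli and Carpentier, 2018, Hadiji, 2019].

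Unknown learning curves appear in model switching [Digalakis et al., 2025], where one adoption decision is made. They also appear in bandits whose arms improve with each pull [Blum and Ravichandran, 2025, Li, 2026]. Neither setting has a hard budget of retrainings.

Among our tools, successive elimination is due to Even-Dar et al. [2006]. Anti-concentration of the gap between the two best perturbed options underlies the isolation lemma [Mulmuley et al., 1987] and the winner gap of Beier and Vöcking [2006]. See Chernozhukov et al. [2015] for related bounds on Gaussian maxima. To our knowledge, using this gap to schedule retrainings is new.

## 2 Setting

There are $K$ arms with unknown means $\mu\in[0,1]^K$ and gaps $\Delta_i=\max_k\mu(k)-\mu(i)$. We assume $T\ge3$, $2\le K\le T$ and $1\le M\le T$. A *curve* is a nonincreasing function $s:\{0,\dots,T\}\to[0,1]$. It is fixed in advance and unknown.

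The agent plays arm $i_t$ in round $t$. It retrains after rounds $t_1<t_2<\cdots$, which it may choose adaptively and at random. We set $t_0=0$, $t_{M+1}=T$, and $t_j=T$ for unused retrainings. *Epoch* $j$ consists of the rounds $t_j<t\le t_{j+1}$ and has scale $s_j=s(t_j)$.

**Improvable Arms (BIB-IA).** In epoch $j$, arm $i$ returns $\mu(i)+\sum_{1\le k\le j}c_k+s_j\xi_t$. The increments $c_k\in[0,\bar c]$ are unknown, and $\bar c\in[0,1]$ is known.

**Decreasing Biases (BIB-DB).** In epoch $j$, arm $i$ earns $\mu(i)$ on average, but the agent observes $\nu_j(i)+\phi\varepsilon_t$. Here $\nu_j=\mu+s_j\xi_j$, the vector $\xi_j\in\mathbb R^K$ is drawn once per epoch, and $\phi\in[0,1]$ is known.

The comparator plays the best arm and retrains after rounds $1,\dots,M$. With $c_j=0$ in BIB-DB, the expected regret is therefore
$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{i_t}+\sum_{j=1}^Mc_j(t_j-j)\Big].\tag{1}$$

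The variables $\xi_t,\varepsilon_t$ and the vectors $\xi_j$ are independent, with centered 1-subgaussian coordinates. The *margin* $\operatorname{mar}(\nu)$ of a vector is its largest coordinate minus its second largest.

**Assumption 1.** *There is a known $D\ge1$ such that, for all $x>0$ and all shifts $b$, we have $\mathbb P(|b+\xi_t|\le x)\le Dx$ in BIB-IA and $\mathbb P(\operatorname{mar}(b+\xi_j)\le x)\le Dx$ in BIB-DB.*

In the *Gaussian model*, all coordinates are independent standard normals, and $D=\sqrt{2\ln(K+1)}$ works (Lemma 3). Theorem 6 shows that the assumption cannot be dropped in BIB-DB.

**Benchmarks.** Define a stage loss and a baseline by
$$\begin{aligned}\text{BIB-IA:}\quad&\ell_j(t,v)=v\sqrt{Kt}\ \vee\ \bar c\,t\,\mathbb 1\{j<M\},&&B=K+2\bar cM,\\ \text{BIB-DB:}\quad&\ell_j(t,v)=vt,&&B=K+\phi\sqrt{KT}.\end{aligned}\tag{2}$$
Up to a factor $O(M)$, regret $B$ is unavoidable even when $s\equiv0$. A *benchmark* is a map $G$ from curves to $[B,\infty]$ such that $s\le s'$ implies $G(s)\le G(s')$. Its optimal ratio is
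$$\rho_M(G)=1\vee\inf_{\text{policies}}\ \sup_{\mu,c,s}\ \frac{\mathcal R_T}{G(s)}.$$

**Staircases.** A *staircase* consists of integers $0=g_0<g_1\le\dots\le g_{M+1}\le T$ and levels $1\ge v_0\ge\dots\ge v_M\ge0$. The most optimistic curve compatible with its steps $0,\dots,j$ is
$$s^{(j)}(t)=\max\{v_k:\ k\le j,\ g_k\ge t\},\qquad\max\emptyset=0.\tag{3}$$
We define
$$\Gamma_M(G)=1\vee\sup_{\text{staircases}}\ \min_{0\le j\le M}\ \frac{\ell_j(g_{j+1},v_j)}{G(s^{(j)})},\tag{4}$$
and call the inner minimum the *value* of the staircase.

**Matching an informed agent.** Let $\mathcal S_\alpha$ be the set of curves with $s(t)\le t^{-\alpha/2}$ for all $t\ge1$. Fix $K$, $\bar c$, $m\ge1$ and $\phi=1$, and put $h(a)=(1+a+\dots+a^m)^{-1}$. With $m$ retrainings and known $\alpha$, the rate of Tullii et al. [2025] is $T^{r_m(\alpha)}$, where
$$r_m(\alpha)=\begin{cases}h(\alpha)/2&\text{in BIB-IA with }\bar c=0,\\ 1/(2+\alpha)&\text{in BIB-IA with }\bar c>0,\\ h(\alpha/2)&\text{in BIB-DB.}\end{cases}$$
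A budget $M$ *matches* $m$ if some family of policies, indexed only by $T$, has worst-case regret at most $T^{r_m(\alpha)+o(1)}$ on $\mathcal S_\alpha$ for every $\alpha\in[0,1]$. We write $M^*(m)$ for the least such budget. We define $M^=(m)$ in the same way, replacing $\mathcal S_\alpha$ by the single curve $(t\vee1)^{-\alpha/2}$. Both refer to the Gaussian model unless stated otherwise.

**Notations.** We write $\vee$ and $\wedge$ for maximum and minimum, $C$ for absolute constants, and $z=4\sqrt{\ln T}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $M$, $m$, $D$ and $\ln T$.

## 3 Unknown Curves with Improvable Arms (BIB-IA)

Within each epoch we start afresh a successive elimination routine, $\mathrm{Elim}(\sigma)$. It plays the active arms in sweeps. After sweep $k$, the *deficit* of an active arm is the best active empirical mean minus its own. Arms with deficit larger than $4\sigma z/\sqrt k$ are removed. If a single arm is left, the routine keeps playing it and outputs $\hat\gamma$, defined as half the smallest deficit recorded at a removal.

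**Lemma 1.** *Run $\mathrm{Elim}(\sigma)$ for $n$ rounds on arms with means $\nu$, gaps $d_i$ and pull counts $N_i$. Suppose that after each sweep $k$, every active empirical mean has error at most $\sigma z/\sqrt k$. Then:*

*(a) $\sum_id_i(N_i-1)_+\le6\sigma z\sqrt{Kn}$;*

*(b) if at least two arms were active in all $n$ rounds, then $\operatorname{mar}(\nu)(n-2K)\le12\sigma z\sqrt{Kn}$;*

*(c) if a single arm is left, then $\operatorname{mar}(\nu)/3\le\hat\gamma\le\operatorname{mar}(\nu)$.*

Our algorithm takes one *reading* of the error scale in each epoch. It keeps the current model for as long as the most optimistic curve consistent with its readings permits.

> **Algorithm 1: Optimistic retraining**
>
> **Input:** a benchmark $G$ and a factor $\lambda\ge1$. Set $v_{-1}=1$ and $q=\lceil3\log_2T\rceil$.
>
> In each epoch $j$, until the horizon is reached:
>
> 1. **BIB-IA:** Play arm 1 for $q$ pairs of rounds. Let $\hat s_j$ be the largest absolute difference within a pair. The reading is $\hat s_j/(2z)$. Then run $\mathrm{Elim}(2D\hat s_j)$.
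>
>    **BIB-DB:** Run $\mathrm{Elim}(\phi)$. If it outputs $\hat\gamma_j$, the reading is $\hat\gamma_j/(6z)$.
> 2. When the reading arrives, let $v_j$ be its minimum with $v_{j-1}$. Form $s^{(j)}$ by (3), with $g_k=t_k$.
> 3. From that round on, if $j<M$, retrain after the first round $t$ with $\ell_j(t,v_j)\ge\lambda G(s^{(j)})$.

The rule makes no attempt to save retrainings. The definition of $\Gamma_M$ ensures that it never needs more than it has.

**Lemma 2.** *Suppose that epoch $j$ continues past the round of its reading. If $j<M$ or $\lambda>\Gamma_M(G)$, then $\ell_j(t_{j+1},v_j)\le2\lambda G(s^{(j)})$.*

**Theorem 1.** *In BIB-IA under Assumption 1, Algorithm 1 with $\lambda>\Gamma_M(G)$ satisfies, on every instance,*
$$\mathcal R_T\le CD^2(M+1)(\ln T)^{3/2}\,\lambda\,G(s).$$

*Sketch of proof.* (Full proof in Appendix A.2.) Each reading underestimates $s_j$, by a factor of at most $4Dz$. Hence $s^{(j)}\le s$, and Lemma 2 bounds each epoch in terms of $G(s)$. □

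The converse holds in both models and covers adaptive, randomized schedules.

**Theorem 2.** *In either Gaussian model, every benchmark satisfies*
$$\rho_M(G)\ge\frac{\Gamma_M(G)}{16(M+1)^{5/2}}.$$
*This holds even if $s_j$ is announced at the start of epoch $j$.*

Solving the deterministic problem (4) gives the price of an unknown exponent.

**Theorem 3.** *In BIB-IA with $\bar c=0$, we have $M^=(m)=m+1$ for all $m$, and*
$$M^*(m)=m\ln\ln m+O(m)\qquad(m\to\infty).$$
*For fixed $\bar c>0$, we have $M^*(m)=\infty$ for all $m$.*

One retraining thus pays for learning an exact power law. If the power law is only an upper bound, the curve can fall quickly at first and slow down gradually. No constant multiple of the budget then suffices.

## 4 Unknown Curves with Decreasing Biases (BIB-DB)

In this model the reading estimates the margin $\gamma_j=\operatorname{mar}(\nu_j)$, which is not a consistent estimate of $s_j$. It is useful for two reasons. If it is much larger than $s_j$, then the apparent best arm is truly best and remains the leader in all later epochs, so wasted retrainings are harmless. And it is rarely much smaller than $s_j$.

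**Lemma 3.** *Assumption 1 holds with $D=\sqrt{2\ln(K+1)}$ in the Gaussian model. It holds with $D=1\vee KL$ if all coordinates are independent with densities bounded by $L$.*

**Theorem 4.** *In BIB-DB under Assumption 1, Algorithm 1 with $\lambda>\Gamma_M(G)$ satisfies, on every instance,*
$$\mathcal R_T\le CD(M+1)^2(\ln T)^2\,\lambda\,G(s).$$

*Sketch of proof.* (Full proof in Appendix B.2.) While the bias can still hide the best arm, the readings stay below the true curve. They are too small by a further factor $w$ with probability $O(1/w)$, and the regret then grows by at most that factor. In expectation, this costs one logarithm. □

Theorems 1, 2 and 4, with $\lambda=2\Gamma_M(G)$, prove that $\rho_M(G)=\tilde\Theta(\Gamma_M(G))$ in both Gaussian models. In particular, being told the size of the current bias improves the optimal ratio by only a factor $\tilde O(1)$.

**Theorem 5.** *In BIB-DB, $M^=(m)=m+1\le M^*(m)\le m+2$ for all $m$. Moreover,*
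$$M^*(m)=m+2\qquad\text{for all }m\ge4.$$

Without anti-concentration, adaptive scheduling can lose its advantage. Define $\Gamma^\circ_M(G)$ as in (4), but allow arbitrary levels $v_j\in[0,1]$ and replace $s^{(j)}$ by $v_j\mathbb 1_{[0,g_j]}$.

**Theorem 6.** *In BIB-DB without Assumption 1, a schedule fixed in advance achieves*
$$\mathcal R_T\le C(M+1)\sqrt{\ln T}\;\Gamma^\circ_M(G)\,G(s).$$
*If the $\xi_j(i)$ are independent uniform signs, then*
$$\rho_M(G)\ge\frac{\Gamma_M^\circ(G)}{4(M+1)2^{K(M+1)}},$$
*and $M^*(m)=\infty$ for all $m$.*

Finally, consider arbitrary monotone curves in either Gaussian model. Let $V_m(s)$ be the minimax regret of an agent that has $m$ retrainings and knows that the curve is at most $s$, raised to $B$ if it is smaller. This is a benchmark.

**Corollary 1.** *(a) For every $R\ge B$, one policy with $M$ retrainings has regret $\tilde O(R)$ on all curves with $V_M(s)\le R$.*

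*(b) If $\bar c=0$ and $\phi=1$, then $\rho_M(V_m)=\tilde\Theta\big((T/K)^{1/(2M+2)}\big)$ for all $m\ge1$.*

## 5 Conclusion

We characterized the guarantees achievable with an unknown learning curve, and derived the number of retrainings that an unknown scaling exponent costs. Our bounds hold in expectation. Because they lose powers of $M$, they are sharp up to logarithms for budgets at most polylogarithmic in $T$. High-probability guarantees and larger budgets are not covered. For $m\le3$, Theorem 5 leaves $M^*(m)$ undetermined between $m+1$ and $m+2$.

## A BIB-IA Model

Arguments shared by the two models are also given here.

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Put $r_k=\sigma z/\sqrt k$. A best arm $i^\circ$ has deficit at most $2r_k$, so it is never removed. The deficit of each active arm $i$ is therefore within $2r_k$ of $d_i$.

An arm with $N_i\ge2$ survived sweep $N_i-1$, so $d_i\le6\sigma z/\sqrt{N_i-1}$. Cauchy–Schwarz gives (a).

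Under the hypothesis of (b), $N_{i^\circ}\le1+\sum_{i\ne i^\circ}N_i$. Hence $n\le2K+2\sum_{i\ne i^\circ}(N_i-1)_+$. Since $d_i\ge\operatorname{mar}(\nu)$ for $i\ne i^\circ$, (b) follows from (a).

An arm removed with deficit $e>4r_k$ has $e/2\le d_i\le3e/2$. Minimizing over the removed arms gives (c). □

**Lemma 2.** If $j<M$, the test in step 3 failed in round $t_{j+1}-1\ge1$. The claim follows from $\ell_j(t+1,v)\le2\ell_j(t,v)$ for $t\ge1$.

If $j=M$, the times $t_k$ and levels $v_k$ form a staircase. Its first $M$ ratios in (4) are at least $\lambda>\Gamma_M(G)$. The last ratio must therefore be at most $\Gamma_M(G)$. □

### A.2 Proof of Theorem 1

In either model, let $\mathcal E$ be the event that the following hold.

1. For every epoch, arm and $k$, the average of the first $k$ standardized noise terms that Elim collects from that arm, if it collects that many, is at most $z/\sqrt k$ in absolute value.
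2. All the $\xi_t$ (in BIB-IA), or all the $\xi_j(i)$ (in BIB-DB), are at most $z$ in absolute value.
3. In BIB-IA, every computed $\hat s_j$ is at least $s_j/(2D)$.

Items 1 and 2 comprise at most $4T^3$ conditions. By the subgaussian martingale inequality, each fails with probability at most $2e^{-z^2/2}=2T^{-8}$. For item 3, Assumption 1 gives each pair conditional probability at most $1/2$ of a difference below $s_j/(2D)$. Hence
$$\mathbb P(\mathcal E^c)\le8T^{-5}+(M+1)2^{-q}\le1/T.$$
The event $\mathcal E^c$ thus contributes at most $M+1$ to the regret.

Now work in BIB-IA, on $\mathcal E$. We have $s_j/(2D)\le\hat s_j\le2zs_j$. Since the $s_j$ are nonincreasing,
$$s_j/(4Dz)\le v_j\le s_j.\tag{5}$$
In particular $s^{(j)}\le s$, so $G(s^{(j)})\le G(s)$.

The parameter of Elim lies in $[s_j,4Dzs_j]$. An epoch that does not continue past its reading has at most $2q$ rounds. In any other epoch, Lemmas 1(a) and 2 bound the sum of the gaps played by
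$$2q+K+24Dz^2s_j\sqrt{Kt_{j+1}}\ \le\ 2q+K+192D^2z^3\lambda G(s).\tag{6}$$

For $j<M$, Lemma 2 also shows that either $t_{j+1}\le t_j+2q$ or $\bar c\,t_{j+1}\le2\lambda G(s)$. Therefore
$$\bar c\,t_M\le2\lambda G(s)+2q\bar cM\le(2\lambda+q)G(s).$$
The second sum in (1) is at most $M\bar c\,t_M$. Adding the contributions proves the theorem. □

### A.3 Proof of Theorem 2

**Lemma 4.** *In either Gaussian model, take a staircase with $\ell_j(g_{j+1},v_j)>B$ for all $j$. Let $f_0,\dots,f_M$ be curves such that $f_j=f_M$ on $[0,g_j]$ and $f_M(g_j)\ge v_j$ for all $j$. Then every policy has, for some $j$ and some instance with curve $f_j$,*
$$\mathcal R_T\ge\frac{\ell_j(g_{j+1},v_j)}{16(M+1)^{5/2}}.$$
*This holds even if the scales are announced.*

Theorem 2 is trivial if $\Gamma_M(G)=1$. Otherwise, apply the lemma with $f_j=s^{(j)}$ to each staircase of value larger than 1.

*Proof.* Take all $c_k=\bar c$ in BIB-IA. Let $\mathbb P_0$ correspond to $\mu\equiv1/2$ and the curve $f_M$.

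Let $A_j$ be the event that each of the rounds $1,\dots,g_{j+1}$ lies in an epoch $k$ with $k\le j$ and $t_k\le g_j$. If $j\le M$ is the largest index with $t_j\le g_j$, then $t_{j+1}\ge g_{j+1}$, so $A_j$ occurs. We can therefore fix $j$ with $\mathbb P_0(A_j)\ge1/(M+1)$. Write $g=g_{j+1}$ and $v=v_j$.

Stop the interaction after round $g$, or just before the first round that violates the condition defining $A_j$. The stopped history, including any announced scales, has the same law under $f_j$ as under $f_M$. All its scales are at least $v$.

Suppose first that $\ell_j(g,v)=\bar cg$ in BIB-IA, with $j<M$. Then $\bar cg>B$ gives $g>2M$. On $A_j$ we have $t_M\ge g$, so (1) gives $\mathcal R_T\ge\bar cg/(2(M+1))$ under $f_j$.

In the remaining cases, let $N_i$ count the pulls of arm $i$ in the stopped history, and put $E_i=A_j\cap\{N_i\le g/2\}$. At most one arm has $N_i>g/2$, so
$$\frac1K\sum_i\mathbb P_0(E_i)\ge\frac1{2(M+1)}.\tag{7}$$
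Let $\mathbb P_i$ correspond to the curve $f_j$ with $\mu(i)$ raised by $\Delta$. Let $\mathrm{KL}_i$ denote $\mathrm{KL}(\mathbb P_0,\mathbb P_i)$ for the stopped history.

- In BIB-IA, the chain rule gives $\mathrm{KL}_i\le\Delta^2\mathbb E_0[N_i]/(2v^2)$, and $\sum_iN_i\le g$. Choose $\Delta=v\sqrt{K/g}/(2(M+1))$. Since $v\sqrt{Kg}>B\ge K$, we have $g>K$ and $\Delta\le1/2$.
- In BIB-DB, add to the history the vector $\nu_k$ of each epoch entered. Given these vectors, the observations have the same law under both instances. Hence $\mathrm{KL}_i\le(M+1)\Delta^2/(2v^2)$. Choose $\Delta=v/(2(M+1)^{3/2})$.

In both cases, the inequalities of Pinsker and Jensen bound the average total variation distance by $1/(4(M+1))$. By (7), some $i$ has $\mathbb P_i(E_i)\ge1/(4(M+1))$. The regret of that instance is at least $\Delta g/(8(M+1))$, which proves the claim. □

### A.4 Proof of Theorem 3

#### A.4.1 Reduction to exponents

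Set $(\theta,A)=(1/2,1)$ in BIB-IA with $\bar c=0$, and $(\theta,A)=(1,1/2)$ in BIB-DB. Writing $\alpha=2\theta a$ with $a\in[0,A]$, we have $r_m(\alpha)=\theta h(a)$.

A *blocking sequence of length $M$* consists of reals $0=x_0<x_1\le\dots\le x_{M+1}\le1$ and $0\le y_0\le\dots\le y_M$ such that
$$x_{j+1}>y_j+h(a_j)\quad(0\le j\le M),\qquad\text{where }a_j=A\wedge\min_{1\le k\le j}\frac{y_k}{x_k}.\tag{8}$$

**Lemma 5.** *The budget $M$ matches $m$ if and only if there is no blocking sequence of length $M$.*

*Proof.* Let $a(s)$ be the largest $a\in[0,A]$ with $s\in\mathcal S_{2\theta a}$, and put
$$G_m(s)=2K\,T^{\theta h(a(s))}.$$
This is a benchmark, because $h$ is decreasing and exceeds $1/2$ on $[0,1/2]$.

Since $\ell_j(t,v)\le2Kvt^\theta$, a staircase of value larger than 1 gives a blocking sequence through $g_j=T^{x_j}$ for $j\ge1$ and $v_j=T^{-\theta y_j}$. Indeed, $a(s^{(j)})=a_j$. If there is no blocking sequence, then $\Gamma_M(G_m)=1$, and Theorem 1 or 4 gives regret $\tilde O(T^{r_m(\alpha)})$ for all $\alpha$.

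Conversely, given a blocking sequence, take $g_j=\lfloor T^{x_j}\rfloor$ for $j\ge1$ and $v_j=T^{-\theta y_j}$. Then $s^{(j)}\in\mathcal S_{2\theta a_j}$. For some fixed $\eta>0$ and all large $T$, we have $\ell_j(g_{j+1},v_j)\ge T^{\theta h(a_j)+\eta}>B$. By Lemma 4, every family of policies fails at one of the finitely many exponents $2\theta a_j$. □

Put $u_j=1-x_j$ and
$$\delta(a)=h(a)-(1-a)=a^{m+1}h(a).$$
The function $\delta$ is increasing, since $1/\delta(a)=\sum_{k=1}^{m+1}a^{-k}$. Because $y_j\ge a_jx_j$, every blocking sequence satisfies
$$u_{j+1}<a_ju_j-\delta(a_j).\tag{9}$$
It also satisfies
$$a_jx_j\le a_M\quad(j\le M),\qquad u_M>a_M^m\,h(a_M).\tag{10}$$
The first inequality holds because $y_k/x_k\ge y_j\ge a_jx_j$ for $k>j$. The second follows from (9) and $u_{M+1}\ge0$, which also force $a_M>0$.

#### A.4.2 Upper bound on $M^*(m)$

Let $A=1$ and $n=m+1$, and consider a blocking sequence. By (9),
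$$u_j-u_{j+1}>(1-a_j)u_j+\delta(a_j)\ge h(a_j)u_j\ge u_j/n.$$
Hence $u_n\le1/e$.

Next we show that $u_{j+1}\le u_j^{1+1/n}$. Put $b=u_j^{1/n}$. If $a_j\le b$, this follows directly from (9). Otherwise $\delta(a_j)\ge\delta(b)=u_jh(b)\ge u_j(1-b)$, and (9) again gives $u_{j+1}\le u_jb$.

Thus $\ln(1/u_{n+k})\ge(1+1/n)^k\ge e^{k/(n+1)}$. For $J=n+\lceil(n+1)\ln(1+\ln n)\rceil$, this gives $u_J\le1/(en)$. If the length were $M=J+m$, then (9) and the first part of (10) would give
$$u_M\le u_J\prod_{j=J}^{M-1}\frac{a_M}{x_j}\le\frac{a_M^m}{en}\Big(1-\frac1n\Big)^{-m}\le\frac{a_M^m}n\le a_M^mh(a_M).$$
This contradicts the second part of (10). Therefore $M^*(m)\le J+m=m\ln\ln m+O(m)$.

#### A.4.3 Lower bound on $M^*(m)$

Let $n=m+1$ be large, and let $M=1+\lfloor n(\ln\ln n-\ln50)\rfloor$. Set $y_0=0$, and for $j\ge1$ set
$$r_j=5\Big(1+\frac1{2n}\Big)^{j-1}-4,\qquad u_j=e^{-r_j^2},\qquad b_j=\frac{r_j^2+r_j}n,\qquad y_j=(1-b_j)(1-u_j).$$
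For $1\le j\le M$ we have $1\le r_j^2\le\frac12\ln n$, so $u_j\ge n^{-1/2}$ and $b_j\le1/2$. On this range, the derivative of $\ln y$ with respect to $r$ is at least $2r/\sqrt n-6r/n>0$. Hence the $y_j$ increase. Also $a_j=1-b_j$.

Condition (8) holds at $j=0$ because $1-1/e>1/n$. For $j\ge1$, it is equivalent to
$$1-u_{j+1}/u_j>b_j+\delta(1-b_j)/u_j.$$
Write $r=r_j$. We have $\delta(1-b_j)\le b_j/(e^{nb_j}-1)\le2b_ju_je^{-r}$. Since $(r+1)e^{-r}\le1$, the right side is at most $(r^2+3r)/n$.

On the other hand, $r_{j+1}^2-r^2\ge d:=r(r+4)/n$, so the left side is at least $d-d^2$. This exceeds $(r^2+3r)/n$ whenever $n>r(r+4)^2$, which holds for large $n$.

The sequence is therefore blocking. Smaller budgets fail too, because unused retrainings cost nothing when $\bar c=0$. Hence $M^*(m)>M=m\ln\ln m-O(m)$.

#### A.4.4 Exact power laws

Both arguments below apply to either pair $(\theta,A)$.

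*Necessity.* Put $p_k(a)=(1+a+\dots+a^{k-1})h(a)$, so that $p_{k+1}=ap_k+h(a)$ and $p_{m+1}=1$. We use the following **continuation rule**. Suppose that a partial blocking sequence has reached $x_j<p_k(a)$, with $a_j=a$ and $y_j=ax_j$. Then it extends to a blocking sequence of length $j+m-k$.

To extend it, keep $y_i=ax_i$ and choose $x_{i+1}$ strictly between $ax_i+h(a)$ and $p_{k+i+1-j}(a)$. The $x_i$ increase because $h(a)\ge1-a$.

Apply the rule with $y_0=0$, $a=A/2$, $h(A)<x_1<h(A/2)$ and $j=k=1$. This gives a blocking sequence of length $m$. Apply Lemma 4 to the associated staircase, with $f_0=(t\vee1)^{-1/2}$ and $f_j=(t\vee1)^{-1/4}$ for $j\ge1$. It follows that $M^=(m)\ge m+1$.

*Sufficiency.* Let $s(t)=(t\vee1)^{-\theta a}$. Run Algorithm 1 with $G_m$, $\lambda=1$ and $M=m+1$. Lemma 2 still applies for $j<M$, so only the last epoch needs a new bound.

Suppose that this epoch is reached, and that $s_j/W'\le v_j\le s_j$ for all $j<M$ and some $W'\ge1$. Write $t_j=T^{x_j}$ for $j\ge1$, $v_j=T^{-\theta y_j}$ and $W'=T^{\theta\omega}$. The retraining test gives $x_{j+1}\ge y_j+h(a_j)$ for $j<M$. In particular, $x_j\ge h(A)$ for $j\ge1$.

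For $1\le j\le m$ we have $a\le a_j\le a+\omega/x_j$, so
$$u_{j+1}\le a_ju_j-\delta(a_j)\le au_j-\delta(a)+\omega u_j/x_j.$$
Iterate from $u_1\le1$, and use $\delta(a)(1+\dots+a^m)=a^{m+1}$. This gives
$$1-ax_M-h(a)=au_M-\delta(a)\le\omega\kappa,\qquad\kappa=\sum_{j=1}^ma^{m+1-j}\frac{u_j}{x_j}.$$
Equivalently,
$$s_MT^\theta\le(W')^{\kappa}\,T^{\theta h(a)}.\tag{11}$$

In BIB-IA, (5) allows $W'=4Dz$ on $\mathcal E$, and $x_j\ge1/(m+1)$ gives $\kappa\le m^2$. The left side of (6) is then at most $T^{h(a)/2+o(1)}$ for the last epoch. Hence $M^=(m)=m+1$.

#### A.4.5 The case $\bar c>0$

The map $F(x)=x/(2x+1/4)$ satisfies $x<F(x)<3/8$ on $(0,3/8)$. For any $M$, choose $x_1\in(1/3,3/8)$ and then $x_{j+1}\in(F(x_j),3/8)$. Take $v_0=1$ and $g_{M+1}=T$. For $1\le j\le M$, take $g_j=\lfloor T^{x_j}\rfloor$ and $v_j=T^{-1/8}$.

The curve $s^{(0)}$ lies in $\mathcal S_1$, whose target exponent is $1/3$. For $j\ge1$, the curve $s^{(j)}$ lies in $\mathcal S_{1/(4x_j)}$, whose target exponent is $F(x_j)$. The stage losses are at least $\bar c\lfloor T^{x_{j+1}}\rfloor$ for $j<M$, and at least $T^{3/8}$ for $j=M$. Each exceeds its target by a power of $T$. By Lemma 4, $M$ does not match $m$. □

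## B BIB-DB Model

### B.1 Proof of Lemma 3

In BIB-IA, both claims follow from the bound on the density.

In BIB-DB, let $Y=b+\xi$ and $H_i=\max_{k\ne i}Y_k$. Almost surely, $\operatorname{mar}(Y)\le x$ if and only if $H_i<Y_i\le H_i+x$ for some $i$. Conditioning on the other coordinates bounds each of these events by $Lx$, which gives $KLx$.

For a standard normal $Z$, the density at any $w'\ge w$ equals $\mathbb E[Z\mathbb 1\{Z>w'\}]$, which is at most $\mathbb E[Z_+\mathbb 1\{Z>w\}]$. The same conditioning therefore gives
$$\mathbb P(H_i<Y_i\le H_i+x)\le x\,\mathbb E[\xi(i)_+\mathbb 1\{Y_i>H_i\}].$$
The events $\{Y_i>H_i\}$ are disjoint. The sum over $i$ is thus at most $x\,\mathbb E\max_i\xi(i)_+\le x\sqrt{2\ln(K+1)}$. □

### B.2 Proof of Theorem 4

Let $W=1\vee\max_js_j/\gamma_j$, where the maximum is over nonempty epochs with $s_j>0$. The time $t_j$ is independent of $\xi_j$, and $\gamma_j/s_j=\operatorname{mar}(\mu/s_j+\xi_j)$. Assumption 1 gives $\mathbb P(W>w)\le(M+1)D/w$ for $w\ge1$. Hence
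$$\mathbb E[W\wedge T]\le1+(M+1)D\ln T.\tag{12}$$

Work on the event $\mathcal E$ of Appendix A.2. Consider a nonempty epoch $j$ of length $n_j$, and let $d_i$ be the gaps of $\nu_j$. Then $\Delta_i\le d_i+2zs_j$. Charge the first pull of each arm at most 1, and apply Lemma 1(a) to the others. The regret of the epoch is then at most
$$7zB+2z\,s_jn_j.\tag{13}$$
Call the epoch *resolved* if $4zs_j\le\operatorname{mar}(\mu)$.

**Resolved epochs.** Every suboptimal arm has $\Delta_i\ge4zs_j$, and hence $\Delta_i\le2d_i$. By Lemma 1(a), the regret of the epoch is at most $13zB$, whatever its length.

**Unresolved epochs.** Since $s$ is nonincreasing, every epoch $k\le j$ is unresolved. Hence $s_k>0$ and
$$s_k/W\le\gamma_k\le\operatorname{mar}(\mu)+2zs_k\le6zs_k.$$
By Lemma 1(c) and the monotonicity of $s$, every level $v_k$ produced in these epochs satisfies
$$s_k/(18zW)\le v_k\le s_k.\tag{14}$$
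We claim that
$$s_jn_j\le36zW\lambda G(s).\tag{15}$$

If the epoch does not continue past a reading, at least two arms are active in all its rounds. Lemma 1(b) gives $n_j\le2K+12zB/\gamma_j$, so $s_jn_j\le14zWB$.

Otherwise, (14) gives $s^{(j)}\le s$. Lemma 2 then gives $v_jt_{j+1}\le2\lambda G(s)$, and the lower bound in (14) proves (15).

**Conclusion.** By (13), (15) and the bound for resolved epochs, every epoch costs at most $80z^2W\lambda G(s)$. The total regret is also at most $T$. On $\mathcal E$ it is therefore at most
$$80(M+1)z^2\lambda G(s)\,(W\wedge T).$$
Taking expectations with (12), and adding the contribution of $\mathcal E^c$, proves the theorem. □

### B.3 Proof of Theorem 5

Here $A=1/2$, and we use Lemma 5.

**Two extra retrainings suffice.** Suppose that a blocking sequence has length $M=m+2$. By (9), $u_j\le2^{-j}$, so $\prod_{j=2}^{m+1}x_j\ge1-\sum_{j\ge2}2^{-j}=1/2$. By (9) and the first part of (10),
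$$u_M\le a_0a_1\prod_{j=2}^{m+1}\frac{a_M}{x_j}\le\frac{a_M^m}2\le a_M^mh(a_M).$$
This contradicts the second part of (10).

**One does not suffice for $m\ge4$.** Take
$$y_0=0,\qquad y_1=y_2=y_3=0.16,\qquad(x_1,x_2,x_3)=(0.517,\ 0.853,\ 0.9727).$$
Then $a_0=1/2$, $a_1>0.309$, $a_2>0.1875$ and $a_3<0.165$. For $m\ge4$ we have $h(a)\le(1+a+a^2+a^3+a^4)^{-1}$, which gives
$$h(a_0)<0.517,\qquad h(a_1)<0.693,\qquad h(a_2)<0.8127.$$
So (8) holds for $j=0,1,2$. Moreover, $p_2(a_3)\ge1-a_3^2>0.97277>x_3$. The continuation rule, with $j=3$ and $k=2$, yields a blocking sequence of length $m+1$.

**Exact power laws.** Appendix A.4.4 gives $M^*(m)\ge M^=(m)\ge m+1$. For the algorithm used there, the proof of Theorem 4 lacks only (15) for an unresolved last epoch. In that case, (14) allows $W'=18zW$ in (11). Since $x_j>1/2$ and $a\le1/2$, we have $\kappa\le1$. Thus $s_MT\le18zW\,G_m(s)$, which supplies (15). Hence $M^=(m)=m+1$. □

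### B.4 Proof of Theorem 6

**Upper bound.** Put $\lambda=2\Gamma_M^\circ(G)$. For $j<M$, let $t_{j+1}$ be the first $t\in(t_j,T)$ such that $vt\ge\lambda G(v\mathbb 1_{[0,t_j]})$ for some $v\in[0,1]$. If there is none, let $t_{j+1}=T$. Run $\mathrm{Elim}(\phi)$ in each epoch.

As in the proof of Lemma 2, every epoch with at least two rounds satisfies $vt_{j+1}\le2\lambda G(v\mathbb 1_{[0,t_j]})$ for all $v$. Take $v=s_j$ and note that $s_j\mathbb 1_{[0,t_j]}\le s$. This gives $s_jn_j\le2\lambda G(s)$, which also holds trivially for shorter epochs. It remains to sum (13), whose proof does not use Assumption 1.

**Lower bound.** Fix times $g_j$ and levels $v_j$. Let $\mathbb P_0$ be the law of the interaction in which every observation is $1/2+\phi\varepsilon_t$. As in (7), there are $j$ and $i$ with $\mathbb P_0(E_i)\ge1/(2(M+1))$.

Give arm $i$ mean $(1+v_j)/2$ and all other arms mean $(1-v_j)/2$. Take the curve $\frac12v_j\mathbb 1_{[0,g_j]}$. With probability $2^{-K(M+1)}$, all $M+1$ sign vectors equal $-1$ at $i$ and $+1$ elsewhere. Given this event, the stopped history has the same law as under $\mathbb P_0$. Therefore
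$$\mathcal R_T\ge\frac{v_jg_{j+1}}{4(M+1)2^{K(M+1)}}.\tag{16}$$
Monotonicity of $G$ gives the bound on $\rho_M(G)$.

**No finite budget matches.** Set $u_1=1/4$. For $j\ge1$, set $a_j=u_j/2$, $u_{j+1}=u_j^2/8$ and $x_j=1-u_j$. Take $v_0=1$, and for $j\ge1$ take $g_j=\lfloor T^{x_j}\rfloor$ and $v_j=T^{-a_jx_j}$.

For $j=0$, the curve above lies in $\mathcal S_1$, and $x_1=3/4>h(1/2)$. For $j\ge1$, it lies in $\mathcal S_{2a_j}$. Since $\delta(a)\le a^2$,
$$x_{j+1}-a_jx_j-h(a_j)=a_ju_j-\delta(a_j)-u_{j+1}\ge u_j^2/8>0.$$
For every fixed $M$, the bound (16) thus exceeds the corresponding target by a power of $T$. □

### B.5 Proof of Corollary 1

**(a)** Let $G(s)=R$ if $V_M(s)\le R$, and $G(s)=\infty$ otherwise. A staircase of value $r>1$ has $V_M(s^{(M)})\le R$, and all its stage losses are at least $rR$. Since $s^{(j)}\le s^{(M)}$, Lemma 4 forces $r\le16(M+1)^{5/2}$. Now apply Theorem 1 or 4.

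**(b)** Write $\ell_j(t,v)=v\,w(t)$ and $Q=(1\vee w(T)/B)^{1/(M+1)}$. In both models, $Q$ is of order $(T/K)^{1/(2M+2)}$. It suffices to show that $\Gamma_M(V_m)=\tilde\Theta(Q)$.

Every staircase satisfies
$$V_m(s^{(j)})\ge\frac{v_j\,(w(g_j)\vee B)}{16(m+1)^{5/2}}.$$
If $v_jw(g_j)\le B$, this follows from $V_m\ge B$. Otherwise, apply Lemma 4 with budget $m$, all positive times equal to $g_j$, all levels equal to $v_j$, and all curves equal to $s^{(j)}$.

The $j$-th ratio in (4) is therefore at most $16(m+1)^{5/2}\,(w(g_{j+1})\vee B)/(w(g_j)\vee B)$. The product of these bounds telescopes, which gives $\Gamma_M(V_m)\le16(m+1)^{5/2}Q$.

Conversely, suppose that $Q>1$. Take all $v_j=1$, and for $j\ge1$ let $g_j$ be the least integer with $w(g_j)\ge BQ^j$. Since $w$ is subadditive and $w(1)\le B$, we have $w(g_j+1)\le3BQ^j$ for all $j\ge0$.

An agent that knows $s\le s^{(j)}$ can retrain after round $g_j+1$, if the horizon permits, and the scale is zero from then on. Running Elim in both epochs, it has regret at most $CzBQ^j$, by Lemma 1(a) and (13). The staircase therefore has value at least $Q/(Cz)$. □
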